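# Sharp Limits of Distributed Mallows Averaging for Ridge Regressions under Gaussian Power-Law Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Averages of local ridge estimators lose accuracy when a sample is divided into too many subsets. We determine how far data-driven weights can postpone this loss. The setting is a Gaussian linear model with at least $N$ covariates, covariance eigenvalues of order $j^{-\alpha}$ with $\alpha>1$, and smoothness $s\in(1/2,\alpha)$. The $N$ observations form $K$ subsets of size $n$, where $\log N\le n\le N^{1/(2s+1)}$. For weights that sum to one and have $\ell_1$ norm at most $B$, the best worst-case rate of the prediction loss, in probability, is
$$N^{-2s/(2s+1)}+(B^2n^{2\alpha-1}\log N)^{-s/(\alpha-s)}.$$
The lower bound allows the weights and the nonnegative ridge parameters to depend arbitrarily on all the data. On the simplex ($B=1$), the rate is attained by the global Mallows criterion with an explicit ridge parameter depending on $\alpha$ and $s$. For $\alpha=2$ and $s=1$, fixed simplex weights lose the minimax rate beyond $K\asymp N^{2/3}$. Mallows weights keep it up to $K\asymp N^{7/9}(\log N)^{1/3}$, and no simplex weights keep it further.

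**Keywords:** Divide and conquer, importance sampling, lower bound, Mallows model averaging, minimax rate, ridge regression.

## 1. Introduction

Large data sets are often stored and analysed in pieces. For ridge regression (Hoerl and Kennard, 1970), the usual practice is to fit each subset separately and average the results. Finer partitions make the local problems cheaper, but a small subsample shrinks the estimator even when the ridge parameter is zero (Patil and Du, 2023). Simple averaging does not remove this bias, so it can tolerate only a limited number of subsets.

This limit has been studied extensively for equal weights. Zhang et al. (2015), Lin et al. (2017) and Mücke and Blanchard (2018) gave numbers of subsets for which averaged kernel estimators retain the minimax rate. For periodic smoothing splines of order $s$ on an equispaced design, Shang and Cheng (2017) proved that $N^{2s/(2s+1)}$ is the exact limit, whatever the tuning parameter. Mücke et al. (2022) treated equal-weight averages of minimum-norm interpolators, and Dobriban and Sheng (2020) derived optimal weights in a proportional-dimensional random-effects model. Sufficient conditions on the number of subsets have also been relaxed by changing the estimator, through unlabelled data (Chang et al., 2017) or Newton-type iterations (Lin et al., 2020).

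Zhang, Wan, Zou and You (manuscript; hereafter ZWZY) keep the local ridge estimators and change the weights. Following Hansen (2007) and Wan et al. (2010), they minimise a global Mallows criterion over the simplex and compare the result with the best weighted average. Finite-sample comparisons of this kind for affine estimators are given by Bellec (2018) and Peng (2026). Such comparisons do not say how accurate the best weighted average is. In particular, they leave open whether Mallows weights can use more subsets than equal weights can.

In this paper we answer that question for Gaussian designs with a power-law spectrum. We prove a lower bound that holds for every choice of weights within a given $\ell_1$ budget and every choice of nonnegative ridge parameters. We then show that it is attained for $N^{2s/(2s+1)}\le K\le N/\log N$. On the simplex, the criterion of ZWZY attains it and raises the admissible number of subsets by a power of $N$. The gain depends on the ridge parameter. If each subset is tuned by its own $C_p$ criterion, as ZWZY suggest, and $n\ge(\log N)^{2s+1}$, then even oracle simplex weights cannot improve on the worst-case rate of a single subset.

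The gain arises because the local estimators are noisy. Their convex hull extends about $(\log K)^{1/2}$ standard deviations from their mean, as is familiar for random polytopes (Litvak et al., 2005). Weights that depend on the responses can use this spread to cancel bias. We construct such weights by importance sampling, guided by the principle that $K$ draws support a change of measure with divergence of order $\log K$ (Chatterjee and Diaconis, 2018). For signed weights we add the golfing scheme of Gross (2011). Our spectral splitting and column-deletion arguments follow Bartlett et al. (2020).

Section 2 describes the estimators, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2. Local Ridge Estimation and Averaging

### 2.1. Model framework and estimation

Let $Y=X\beta+\varepsilon$, where $X$ is $N\times p$. The observations are divided into $K\ge2$ subsets $\{Y_k,X_k\}$ of size $n=N/K$. The local estimators and their average are
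$$\hat\beta_k=X_k^\top(X_kX_k^\top+n\lambda_kI)^{-1}Y_k,\qquad \hat\beta(W)=\sum_{k=1}^Kw_k\hat\beta_k .$$
We allow $\lambda_k\in[0,\infty]$. The two endpoints give the minimum-norm interpolator and the zero estimator. For $B\ge1$, let
$$H_B=\Big\{W\in\mathbb R^K:\ \sum_kw_k=1,\ \sum_k|w_k|\le B\Big\}.$$
Thus $H_1$ is the simplex, and $B>1$ permits negative weights.

With $\Sigma$ the covariance matrix of a row of $X$, define the in-sample and out-of-sample losses
$$L(W)=\|X(\hat\beta(W)-\beta)\|^2,\qquad L^{o}(W)=N\|\Sigma^{1/2}(\hat\beta(W)-\beta)\|^2.$$
As in ZWZY, write $R(W)=\mathbf E\{L(W)\mid X\}$ and $\xi_N=\inf_{W\in H_1}R(W)$ for fixed ridge parameters.

### 2.2. Weight choice criteria

Let $P_k(\lambda)=X_kX_k^\top(X_kX_k^\top+n\lambda I)^{-1}$ and $P_k=P_k(\lambda_k)$. The global Mallows criterion is
$$\|Y-X\hat\beta(W)\|^2+2\sum_{k=1}^Kw_k\hat\sigma_k^2\operatorname{tr}P_k. \tag{1}$$
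Here $\hat\sigma_k^2$ may be the true error variance, the local estimate $\|(I-P_k)Y_k\|^2/n$, or the mean of the local estimates. These are the three versions in ZWZY, and our upper bound covers all of them. When negative weights are used, we minimise the first term alone,
$$\|Y-X\hat\beta(W)\|^2. \tag{2}$$

## 3. Theoretical Results

Write $\ell=\log N$. Limits are taken as $N\to\infty$, and $n$, $p$ and $B$ may depend on $N$. Ridge regression is rotation equivariant, so we take $\Sigma=\operatorname{diag}(\rho_1,\dots,\rho_p)$ and put $\theta=\Sigma^{1/2}\beta$. We use the following conditions.

**Condition 1.** The rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors, $\varepsilon\sim\mathcal N(0,I_N)$ is independent of $X$, and $N\le p<\infty$.

**Condition 2.** For fixed $\alpha>1$ and $C_\rho\ge1$, we have $C_\rho^{-1}j^{-\alpha}\le\rho_j\le C_\rho j^{-\alpha}$ for all $j$.

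**Condition 3.** For a fixed $s\in(1/2,\alpha)$, $\theta$ belongs to $\Theta=\{\theta:\sum_jj^{2s}\theta_j^2\le1\}$.

**Condition 4.** $n\ge\ell$.

Conditions 2 and 3 are the usual capacity and source conditions. Condition 2 describes the strength of the multicollinearity, and $s=\alpha/2$ corresponds to a bound on $\|\beta\|$. Condition 4 lets us control all the local designs simultaneously. Below, $c$ and $C$ are positive constants depending only on $\alpha$, $s$ and $C_\rho$.

Define
$$d_*=N^{1/(2s+1)},\qquad D_B=(B^2n^{2\alpha-1}\ell)^{1/(2\alpha-2s)},\qquad d_B=\min(d_*,D_B).$$
The full sample resolves about $d_*$ coordinates, and the minimax rate is $d_*^{-2s}$. We show that weighted averages resolve about $d_B$ coordinates. Since $s>1/2$, we have $D_B\ge n$ and $D_B/n\to\infty$.

### 3.1. A lower bound for all weight choices

**Theorem 1.** *Assume Conditions 1–4 and let $B\ge1$.*

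*(i) For every rule that selects $\lambda_1,\dots,\lambda_K\in[0,\infty]$ and $\widetilde W\in H_B$ from $(X,Y)$,*
$$\sup_{\theta\in\Theta}\mathbf P\big\{\min(L(\widetilde W),L^o(\widetilde W))\ge cNd_B^{-2s}\big\}\to1.$$

*(ii) If $D_B\le cd_*$, there is $\theta=\theta_N\in\Theta$ such that, with probability tending to one, $\min(L(W),L^o(W))\ge cND_B^{-2s}$ simultaneously for all $W\in H_B$ and all $\lambda_1,\dots,\lambda_K\in[0,\infty]$.*

*Proof.* See the Appendix. □

Part (ii) shows that the obstruction lies in the set of available averages. Knowing $\beta$ would not remove it.

### 3.2. Attainment by the global criterion

Let
$$\lambda=\max\{n^{-\alpha},\,(\ell/n)^{1/2}d_*^{\,s-\alpha}\},\qquad b=(n/\ell)^{1/2}\lambda\,d_B^{\,\alpha-s}. \tag{3}$$
If $D_B\le d_*$, then $\lambda=n^{-\alpha}$ and $b=B$. Otherwise $b=\max\{1,(d_*/D_1)^{\alpha-s}\}\le B$. Hence $1\le b\le B$ in both cases.

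**Theorem 2.** *Assume Conditions 1–4, $n\le d_*$ and $B\ge1$. Take every $\lambda_k$ equal to $\lambda$ in (3). Let $\widehat W$ minimise (1) over $H_1$ if $b=1$, and (2) over $H_b$ if $b>1$. Then*
$$\inf_{\theta\in\Theta}\mathbf P\big\{\max(L(\widehat W),L^o(\widehat W))\le CNd_B^{-2s}\big\}\to1.$$

*Proof.* See the Appendix. □

Comparing $D_B$ with $d_*$ in Theorems 1 and 2 gives the exact order of the admissible number of subsets.

**Corollary 1.** *Assume Conditions 1–3 and $N^{2s/(2s+1)}\le K\le N/\ell$, and put*
$$K^*=N^{1-\frac{2(\alpha-s)}{(2s+1)(2\alpha-1)}}(\log N)^{\frac1{2\alpha-1}}.$$
*For either loss, some rule with weights in $H_B$ attains the minimax rate in probability, uniformly over $\Theta$, if and only if $K=O(B^{2/(2\alpha-1)}K^*)$. For $B=1$, the Mallows weights with ridge parameter (3) attain it whenever any rule does.*

The omitted range $n>d_*$ needs no weight selection. Indeed, by Lemma 2 of the Appendix, equal weights with $\lambda_k=\min(n,d_*)^{-\alpha}$ give $\mathbf EL^o\le CN\min(n,d_*)^{-2s}$.

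### 3.3. Fixed weights and locally tuned ridge parameters

The next theorem establishes the classical limit in the present model, so that the two kinds of weights can be compared directly.

**Theorem 3.** *Assume Conditions 1–4 and $n=o(d_*)$. There is $\theta=\theta_N\in\Theta$ such that, with probability tending to one, $\xi_N\ge cNn^{-2s}$ for all $\lambda_1,\dots,\lambda_K\in[0,\infty]$. For this $\theta$, the Mallows estimator of Theorem 2 with $B=1$ satisfies $L(\widehat W)/\xi_N\xrightarrow{p}0$.*

*Proof.* See the Appendix. □

Table 1: Order of $K$ beyond which the minimax rate is lost

| $(\alpha,s)$ | Fixed simplex weights | Mallows weights (best possible on the simplex) |
|---|---|---|
| $(2,1)$ | $N^{2/3}$ | $N^{7/9}(\log N)^{1/3}$ |
| $(2,3/2)$ | $N^{3/4}$ | $N^{11/12}(\log N)^{1/3}$ |
| $(4,2)$ | $N^{4/5}$ | $N^{31/35}(\log N)^{1/7}$ |

**Remark 1.** The optimality proof of ZWZY passes through $\sup_W|L(W)/R(W)-1|\xrightarrow{p}0$. Theorem 3 shows that the gain found here occurs where this relation fails.

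A scalar example displays the same mechanism. Let $p=n=1$, $X_k=1$, $\lambda_k=1$ and $\beta=1$, with standard normal errors. Then $\hat\beta_k=y_k/2$, each local estimator has risk $N/2$, and $\xi_N\ge N/4$. With probability tending to one, however, the convex hull of the $\hat\beta_k$ contains both $\beta$ and $\bar y$. On that event $\inf_WL(W)=0$, and the known-variance Mallows loss is $N(\bar y-1)^2$.

This example satisfies Conditions 1–3 of ZWZY with their moment index $G=4$, so Theorem 1 of that manuscript needs a stronger hypothesis for large $G$. Its displays (A.9) and (A.10) omit the power $G$ on a largest eigenvalue. We do not use that theorem.

**Theorem 4.** *Assume Conditions 1–3, $n\ge\ell^{2s+1}$ and $K\to\infty$. Let each $\lambda_k$ minimise the local $C_p$ criterion*
$$C_k(\lambda)=\|Y_k-P_k(\lambda)Y_k\|^2+2\operatorname{tr}P_k(\lambda)$$
*over $[0,\infty]$. There is $\theta=\theta_N\in\Theta$ such that, with probability tending to one,*
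$$\inf_{W\in H_1}\min(L(W),L^o(W))\ge cNn^{-2s/(2s+1)}.$$

*Proof.* See the Appendix. □

The rate $n^{-2s/(2s+1)}$ is the minimax rate for $n$ observations. Under local tuning, therefore, the other $K-1$ subsets do not improve the worst-case rate.

## 4. Concluding remarks

For Gaussian power-law designs, we have found the exact rate of weighted averages of local ridge estimators beyond the classical limit on the number of subsets. With ridge parameter (3), the global Mallows criterion is rate optimal among all simplex weight choices. Further improvement within this class of estimators requires negative weights, and Corollary 1 gives the $\ell_1$ norm they must have.

These results concern statistical accuracy. Evaluating (1) takes more communication than simple averaging, and we make no claim of communication efficiency. The choice (3) uses $\alpha$ and $s$. Adaptation to these parameters, non-Gaussian designs, and subsets smaller than $\log N$ are not treated here.

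## Appendix A. Proofs

Throughout, $N$ is large, and "with high probability" means with probability tending to one. All bounds are uniform in $\theta\in\Theta$. Matrix norms are spectral norms, and $\|U\|_{(q)}=(\mathbf E\|U\|^q)^{1/q}$.

Write $X=Z\Sigma^{1/2}$, and let $Z_k$ be the rows of $Z$ in subset $k$. Put
$$a_k=(X_kX_k^\top+n\lambda_kI)^{-1}Y_k,\qquad \hat\theta_k=\Sigma^{1/2}\hat\beta_k=\Sigma Z_k^\top a_k,\qquad \hat\theta(W)=\sum_kw_k\hat\theta_k.$$
Then $L(W)=\|Z(\hat\theta(W)-\theta)\|^2$ and $L^o(W)=N\|\hat\theta(W)-\theta\|^2$. Given a cut-off $d$, the subscripts $S$ and $T$ select the coordinates $j\le d$ and $j>d$, respectively.

We use three standard facts. Let $\Xi$ be a $q_1\times q_2$ standard Gaussian matrix, let $\Gamma$ be fixed and positive semidefinite, and let $x>0$. Each of the first two statements fails with probability at most $2e^{-x^2/2}$ (Gordon's inequalities and Gaussian concentration; see Davidson and Szarek, 2001).

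* **(G1)** $\|\Xi\Gamma^{1/2}\|\le(\operatorname{tr}\Gamma)^{1/2}+(\sqrt{q_1}+x)\|\Gamma\|^{1/2}$.
* **(G2)** If $q_1\ge q_2$, all singular values of $\Xi$ are within $\sqrt{q_2}+x$ of $\sqrt{q_1}$.
* **(G3)** For a standard Gaussian vector $g$, $g^\top\Gamma g\le\operatorname{tr}\Gamma+2(x\operatorname{tr}\Gamma^2)^{1/2}+2x\|\Gamma\|$ with probability at least $1-e^{-x}$ (Laurent and Massart, 2000).

Since $n\ge\ell$, taking $x=3\sqrt\ell$ or $x=3\sqrt n$ in (G1) and (G2) permits a union bound over $O(N^2)$ events. In particular, with high probability, for all $k$,
$$\|\varepsilon_k\|+\|Y_k\|\le C\sqrt n,\qquad \|Z_{k,T}\Sigma_T^{i/2}\|\le C(d+n)^{1/2}d^{-i\alpha/2}\quad(i=1,2). \tag{A.1}$$

Fix a subset $k$ and a coordinate $j$. Let $z_i$ be the $i$th column of $Z_k$, and set
$$M=\sum_{i\ne j}\rho_iz_iz_i^\top+n\lambda_kI,\qquad t=\rho_jz_j^\top M^{-1}z_j,\qquad r=Y_k-\theta_jz_j.$$
For fixed $\lambda_k$, the column $z_j$ is independent of $(M,r)$. The Sherman–Morrison formula gives
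$$\hat\theta_{k,j}=\frac{t\theta_j+\rho_jz_j^\top M^{-1}r}{1+t}. \tag{A.2}$$

### Two lemmas

**Lemma 1.** *Let $\ell\le m\le n$. Put $\lambda_0=m^{-\alpha}$ if $m<n$, and $\lambda_0=0$ if $m=n$. Let $d\le d_*$ be a positive integer, let $\theta_d=d^{-s}$ and $\theta_j=0$ for $j\neq d$, and put $\kappa=B(m/d)^\alpha$. There is a constant $c_1>0$ such that, if*
$$\text{(a)}\ \ \kappa\{1+(d/n)^{1/2}\}\le c_1,\qquad \text{(b)}\ \ \kappa(\ell/n)^{1/2}d^s\le c_1,$$
*then with high probability $\min(L(W),L^o(W))\ge Nd^{-2s}/64$ for all $W\in H_B$ and all $\lambda_1,\dots,\lambda_K\ge\lambda_0$. Under (a) alone, the same bound holds for $R(W)$.*

*Proof.* Take $c_1\le17^{-\alpha}$, so that $d\ge17m$, and use (A.2) with $j=d$. Then $r=\varepsilon_k$. With high probability, in every subset, $\|z_d\|\le C\sqrt n$ and
$$M(\lambda)\succeq n(cm^{-\alpha}+\lambda-\lambda_0)I\quad\text{for all }\lambda\ge\lambda_0. \tag{A.3}$$
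For $m<n$, (A.3) is immediate. For $m=n$, apply (G2) with $x=2\sqrt n$ to the transpose of the first $16n$ columns of $Z_k$. Consequently, uniformly in $k$ and $\lambda_k\ge\lambda_0$,
$$t\le C(m/d)^\alpha,\qquad \|a_k\|\le Cm^\alpha/\sqrt n.$$

Let $F(\lambda)=z_d^\top M(\lambda)^{-1}\varepsilon_k$. Since $F(\infty)=0$,
$$\sup_{\lambda\ge\lambda_0}|F(\lambda)|\le\int_{\lambda_0}^\infty n\,|z_d^\top M(\lambda)^{-2}\varepsilon_k|\,\mathrm d\lambda.$$
Condition on $M(\cdot)$ and $\varepsilon_k$ satisfying (A.3) and $\|\varepsilon_k\|\le C\sqrt n$. The vector $z_d$ is still standard Gaussian, so Minkowski's inequality bounds the $L^q$ norm of the integral by $Cm^\alpha(q/n)^{1/2}$. Markov's inequality with $q=2\ell$ gives $\sup|F|\le Cm^\alpha(\ell/n)^{1/2}$, except with conditional probability $N^{-2}$.

Take a union bound over $k$. By (A.2), (a) and (b), for $c_1$ small enough,
$$|\hat\theta_d(W)|\le C\kappa\{d^{-s}+(\ell/n)^{1/2}\}\le d^{-s}/2 \tag{A.4}$$
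for all admissible weights and ridge parameters. This proves the bound for $L^o$.

For $L$, let $g\in\mathbb R^N$ be the unit vector along the residual of the $d$th column $Z_{\cdot d}$ of $Z$ after projection on the preceding columns. Then $(g^\top Z_{\cdot d})^2\sim\chi^2_{N-d+1}$, and $g$ is independent of $Z_T$. Using (G1) with $x=\sqrt d$, with high probability
$$g^\top Z_{\cdot d}\ge\sqrt N/2,\qquad \|\Sigma_T^{1/2}Z_T^\top g\|\le Cd^{(1-\alpha)/2}.$$
By (A.1), (a) and $d^{2s+1}\le N$,
$$|g^\top Z_T\hat\theta_T(W)|\le B\|\Sigma_T^{1/2}Z_T^\top g\|\max_k\|Z_{k,T}\Sigma_T^{1/2}\|\|a_k\|\le C\kappa\sqrt{d(1+d/n)}\le Cc_1\sqrt Nd^{-s}.$$
Together with (A.4), this gives
$$L(W)^{1/2}\ge g^\top Z(\theta-\hat\theta(W))\ge(1/4-Cc_1)\sqrt Nd^{-s}\ge\sqrt Nd^{-s}/8.$$

Finally, by Jensen's inequality, $R(W)$ is at least the value of $L(W)$ at $\varepsilon=0$. There $F=0$, so (b) is not needed. □

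**Lemma 2.** *Let $\lambda_k=\lambda\in[n^{-\alpha},1]$, $m=\lambda^{-1/\alpha}$ and $\omega_j=\min(1,\rho_j/\lambda)$. There is a matrix $h=\operatorname{diag}(h_j)$ such that $\mathbf E\hat\theta_k=h\theta$ for every $\theta\in\mathbb R^p$, with*
$$0\le h_j^{-1}-1\le C\lambda/\rho_j,\qquad h_j\ge c\,\omega_j.$$
*For $\theta\in\Theta$,*
$$\|h\theta-\theta\|^2\le Cm^{-2s},\quad \|\hat\theta_k-\theta\|_{(4)}^2\le C\Big(\frac mn+m^{-2s}\Big),\quad \|\hat\theta_{k,j}\|_{(4)}\le C\omega_j(n^{-1/2}+|\theta_j|).$$

*Proof.* Let $\tilde z$ be the projection of $z_j$ on the orthogonal complement of $\{z_i:i\le n/2,\ i\ne j\}$. Then $\|\tilde z\|^2$ is chi-squared with at least $n/2$ degrees of freedom. The Cauchy–Schwarz inequality gives $\|\tilde z\|^4\le(z_j^\top M^{-1}z_j)(\tilde z^\top M\tilde z)$. Hence
$$\frac{\rho_j}{t}\le\|\tilde z\|^{-2}\Big(n\lambda+\sum_{i>n/2,\ i\ne j}\rho_ig_i^2\Big),$$
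where the $g_i=z_i^\top\tilde z/\|\tilde z\|$ are standard normal and independent of $\tilde z$. Since $\sum_{i>n/2}\rho_i\le Cn\lambda$, we obtain $\|1/t\|_{(8)}\le C\lambda/\rho_j$.

The bound $M\succeq n\lambda I$ gives $\|t\|_{(8)}\le C\rho_j/\lambda$. After conditioning on $(M,r)$, it also gives $\|z_j^\top M^{-1}r\|_{(8)}\le C/(\sqrt n\lambda)$ for $\theta\in\Theta$. Therefore, using Hölder's inequality for the last bound,
$$\Big\|\frac t{1+t}\Big\|_{(8)}\le C\omega_j,\quad \Big\|\frac1{1+t}\Big\|_{(8)}\le C\min\Big(1,\frac\lambda{\rho_j}\Big),\quad \Big\|\frac{\rho_jz_j^\top M^{-1}r}{1+t}\Big\|_{(4)}\le\frac{C\omega_j}{\sqrt n}.$$

The last variable is odd in $z_j$, so (A.2) yields $\mathbf E\hat\theta_{k,j}=h_j\theta_j$ with $h_j=\mathbf E\{t/(1+t)\}$. Jensen's inequality gives $h_j\ge\{1+\mathbf E(1/t)\}^{-1}$, which proves the bounds on $h_j$. The remaining claims follow from (A.2), the inequality $\|U\|_{(4)}^2\le\sum_j\|U_j\|_{(4)}^2$, and
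$$\sum_j\omega_j^2\le Cm,\qquad \sum_j\theta_j^2\min(1,\lambda/\rho_j)^2\le\sum_j\theta_j^2(\lambda/\rho_j)^{2s/\alpha}\le Cm^{-2s}.\qquad\square$$

### Proof of Theorem 1

Take $m=n$ and $d=\lceil AD_B\rceil$, where $A\ge1$ is a large constant. Then
$$\kappa(\ell/n)^{1/2}d^s=(D_B/d)^{\alpha-s}\le A^{s-\alpha}.$$
Since $d\ge n$ and $s>1/2$, the left side of (a) is at most twice this quantity. Thus (a) and (b) hold for large $A$. If $d\le d_*$, Lemma 1 proves (i) and (ii). This covers the hypothesis of (ii) when $c\le1/(2A)$.

If $d>d_*$, then $d_B\ge d_*/(2A)$, and (i) follows from the classical minimax argument, which we include. Let $q=\lfloor d_*/2\rfloor$. Give $\theta_1,\dots,\theta_q$ independent $\mathcal N(0,1/N)$ priors and set the other coordinates to zero. Then $\sum_jj^{2s}\theta_j^2\le\chi_q^2/(4q)$, so $\theta\in\Theta$ with high probability.

By (G2), with high probability the Gram matrix of the first $q$ columns of $Z$ has its eigenvalues in $[N/2,2N]$. On this event, the posterior laws of $\sqrt N\theta$ and $Z\theta$ are Gaussian, and each covariance matrix has $q$ eigenvalues of at least $1/3$. A ball of given radius has the largest Gaussian measure when centred at the mean (Anderson, 1955). Hence, for any estimator, the posterior probability that either loss is below $q/6$ is at most $2\mathbf P(\chi^2_q\le q/2)\to0$. Since $q\asymp Nd_*^{-2s}$, (i) follows. □

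### Proof of Theorem 2

Write $d=d_B$ and $m=\lambda^{-1/\alpha}$. The definitions give
$$\ell\le n\le d\le\sqrt N,\qquad d^{2s+1}\le N,\qquad n\lambda^2d^{2\alpha-2s}=b^2\ell,\qquad b\le N^\alpha.$$
They also give $d_*^{s-\alpha-1/2}\le\lambda\le(\ell/n)^{1/2}$. Hence $m\le d_*^{1-(s-1/2)/\alpha}$ and $nm^{-2s}\le\ell d_*^{1-s/\alpha}$. Moreover $d/K\le d_*^2/N$. Because $1/2<s<\alpha$, there is a constant $\gamma>0$ such that
$$\frac{m/n+m^{-2s}}K\le N^{-2\gamma}d^{-2s},\qquad \frac dK\le N^{-2\gamma}. \tag{A.5}$$

Steps 1–3 construct a weight vector $W^\circ$, depending on the data and on $\theta$, such that with high probability
$$W^\circ\in H_b,\qquad \|\hat\theta(W^\circ)-\theta\|\le Cd^{-s}. \tag{A.6}$$
Step 4 shows that the selected weights do as well, up to a constant.

**Step 1: a change of measure.** For a small constant $c_0\in(0,1)$, let $\delta_j=(h_j^{-1}-1)\theta_j$ for $j\le c_0d$, and $\delta_j=0$ otherwise. By Lemma 2,
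$$\|h(\theta+\delta)-\theta\|\le(c_0d)^{-s},\qquad n\|\delta\|^2\le Cn\lambda^2(c_0d)^{2\alpha-2s}=Cc_0^{2\alpha-2s}b^2\ell. \tag{A.7}$$
Put $\eta=\min(1/24,\gamma/6)$, and fix $c_0$ so that $n\|\delta\|^2\le\eta b^2\ell/100$.

The likelihood ratio of $\theta+\zeta$ against $\theta$ in subset $k$ is
$$\Lambda_k(\zeta)=\exp(\varepsilon_k^\top Z_k\zeta-\|Z_k\zeta\|^2/2).$$
Thus $\mathbf E\Lambda_k=1$ and $\mathbf E(\Lambda_k\hat\theta_k)=h(\theta+\zeta)$. If $n\|\zeta\|^2\le\eta\ell$, then $\|\zeta\|^2\le1/24$ and
$$\mathbf E\Lambda_k^4=(1-12\|\zeta\|^2)^{-n/2}\le e^{12n\|\zeta\|^2}\le N^{2\gamma}. \tag{A.8}$$
By (A.5) and Chebyshev's inequality, the mean of the $\Lambda_k$ over any fixed fraction of the subsets then tends to one in probability.

**Step 2: the case $b\le10$.** Here (A.8) applies to $\zeta=\delta$. Take $w_k^\circ=\Lambda_k/\sum_l\Lambda_l$, so that $W^\circ\in H_1\subset H_b$. The vector $U=K^{-1}\sum_k\Lambda_k(\hat\theta_k-\theta)$ has mean $h(\theta+\delta)-\theta$. By independence, Lemma 2 and (A.5),
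$$\mathbf E\|U-\mathbf EU\|^2\le K^{-1}\|\Lambda_1\|_{(4)}^2\|\hat\theta_1-\theta\|_{(4)}^2\le CN^{-\gamma}d^{-2s}.$$
Since $\hat\theta(W^\circ)-\theta=U/(K^{-1}\sum_k\Lambda_k)$, (A.6) follows from (A.7).

**Step 3: the case $b>10$.** We start from equal weights, whose estimator is $h\theta+o_p(d^{-s})$ by Lemma 2 and (A.5), and add finitely many corrections.

Fix an integer $J$ with $J\gamma>2\alpha+1$. Form $J$ disjoint groups of subsets, each consisting of $K'=\lfloor K/(2J)\rfloor$ disjoint pairs $(k,k')$. In group $i$, add $\varphi_k/K'$ to weight $k$ and subtract it from weight $k'$. This preserves the sum of the weights and changes the estimator by
$$\Delta_i=\frac1{K'}\sum_{(k,k')\text{ in group }i}\varphi_k(\hat\theta_k-\hat\theta_{k'}).$$
Let $\mathbf E_i$ denote expectation given the earlier groups, and put $e_i=\Delta_i-\mathbf E_i\Delta_i$. Given those groups, each $\varphi_k$ will be the same mean-zero function of subset $k$.

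Define $\|x\|_*^2=n\sum_{j\le d}x_j^2/h_j^2$. The coordinate bound of Lemma 2 and $n\le d$ yield
$$(\mathbf E\|\hat\theta_k\|_*^4)^{1/2}\le Cd,\qquad \|\hat\theta_{k,T}\|_{(4)}^2\le\frac{Cd^{1-2\alpha}}{n\lambda^2}\le\frac{Cd^{1-2s}}{b^2}.$$
With $\tau_i=(\mathbf E_i\varphi_k^4)^{1/2}$, conditional independence of the pairs and (A.5) give
$$\mathbf E_i\|e_i\|_*^2\le C\tau_iN^{-2\gamma},\qquad \mathbf E_i\|e_{i,T}\|^2\le C\tau_ib^{-2}N^{-2\gamma}d^{-2s}. \tag{A.9}$$

In group 1, take $\varphi_k=(b/10)\{\Lambda_k(10\delta/b)-1\}$. Then $\mathbf E\Delta_1=h\delta$, and $\tau_1\le Cb^2N^\gamma$ by (A.8).

In group $i+1$, take $\varphi_k=\varepsilon_k^\top Z_k\zeta_i$ with $\zeta_i=-h^{-1}e_{i,S}$, where subvectors are padded with zeros. Then $\tau_{i+1}\le Cn\|\zeta_i\|^2=C\|e_i\|_*^2$. Integrating first over $\varepsilon_k$ gives
$$\mathbf E_{i+1}\Delta_{i+1}=\mathbf E\{\Sigma Z_k^\top(X_kX_k^\top+n\lambda I)^{-1}Z_k\}\,\zeta_i=h\zeta_i=-e_{i,S}.$$

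Induction in (A.9) now shows that, for $i\le J$,
$$\mathbf E\|e_i\|_*^2\le Cb^2N^{-i\gamma},\qquad \mathbf E\|e_{i,T}\|^2\le CN^{-\gamma}d^{-2s}.$$
In particular $\|e_{J,S}\|^2\le\|e_J\|_*^2=o_p(N^{-1})$. The corrections telescope:
$$\sum_{i=1}^J\Delta_i=h\delta+e_{J,S}+\sum_{i=1}^Je_{i,T}=h\delta+o_p(d^{-s}).$$
By (A.7), the corrected estimator satisfies the error bound in (A.6).

It remains to check the $\ell_1$ norm. Each correction has $\ell_1$ norm $2\sum|\varphi_k|/K'$. This is at most $(b/5)\{2+o_p(1)\}$ in group 1. In group $i+1$ its expectation is at most $C\,\mathbf E\|e_i\|_*=o(b)$. Hence $\|W^\circ\|_1\le1+2b/5+o_p(b)\le b$ with high probability, which proves (A.6).

**Step 4: the selected weights.** For $W\in H_b$, put $u=\hat\theta(W)-\theta$. Its tail $u_T$ lies in the convex hull of the $2K$ vectors
$$\mathcal V=\{\pm b\hat\theta_{k,T}-\theta_T:\ 1\le k\le K\},$$
each of which depends on one subset only. Put $V=d^{1/2-s}\ell^{-1/2}$, so that $\|\theta_T\|\le d^{-s}\le V\le1$. On the event (A.1),
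$$b\|a_k\|\le Cb/(\sqrt n\lambda)=Cd^{\alpha-s}\ell^{-1/2}.$$
We claim that, with high probability, for all $v\in\mathcal V$ and all subsets $l$,
$$\|v\|\le CV,\qquad \|Z_{l,T}v\|\le C\sqrt d\,V,\qquad \|Z_{l,S}\|+\|\varepsilon_l\|\le C\sqrt d. \tag{A.10}$$
The first and third bounds follow from (A.1) and (G1). For the second, let $v$ come from subset $k$. If $l\ne k$, condition on $v$ and use (G1). If $l=k$, use $\|Z_{k,T}\theta_T\|\le C\sqrt n\,d^{-s}$ together with
$$b\|Z_{k,T}\hat\theta_{k,T}\|\le\|Z_{k,T}\Sigma_T^{1/2}\|^2\,b\|a_k\|\le C\sqrt d\,V.$$

Fix $v,v'\in\mathcal V$ and condition on the at most two subsets that determine them. Let the columns of $O$ be an orthonormal basis of their span. On the remaining $N'\ge N-2n$ rows, the matrix $(\varepsilon,Z_S,Z_TO)$ is standard Gaussian.

Apply (G2) with $x=3\sqrt\ell$ to $(\varepsilon,Z_TO)$ and to $(Z_S,Z_TO)$ on these rows. Their Gram matrices differ from $N'I$ by at most $C\sqrt{N\ell}$ and $C\sqrt{Nd}$, respectively. By (A.10), the deleted rows contribute at most $CdV\le C\sqrt NV$ to each expression below. A union bound gives, with high probability, for all $v,v'\in\mathcal V$,
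$$|v^\top(Z_T^\top Z_T-NI)v'|+|\varepsilon^\top Z_Tv|\le CV\sqrt{N\ell}\le CNd^{-2s},$$
$$\|Z_S^\top Z_Tv\|\le CV\sqrt{Nd}\le CNd^{-s}.$$
These bounds extend to the convex hull of $\mathcal V$ by linearity in each argument. Applying (G2) to $(\varepsilon,Z_S)$ also gives
$$\|Z_S^\top Z_S-NI\|+\|Z_S^\top\varepsilon\|\le C\sqrt{Nd}\le CNd^{-s}.$$
Since $d\to\infty$, it follows that, uniformly over $W\in H_b$,
$$\Big|\frac{\|Zu\|^2}N-\|u\|^2\Big|+\frac{2|\varepsilon^\top Zu|}N\le Cd^{-s}(\|u\|^2+\|u\|+d^{-s})\le\frac12\|u\|^2+Cd^{-2s}. \tag{A.11}$$

The residual sum of squares equals $\|\varepsilon\|^2+\|Zu\|^2-2\varepsilon^\top Zu$. On the simplex, the penalty in (1) lies between $0$ and $Cn\le CNd^{-2s}$. This holds because $\operatorname{tr}P_k\le n$, and all three versions of $\hat\sigma_k^2$ are bounded on the event (A.1).

Comparing the criterion at $\widehat W$ and at $W^\circ$ by means of (A.11) therefore yields
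$$\|\hat\theta(\widehat W)-\theta\|^2\le3\|\hat\theta(W^\circ)-\theta\|^2+Cd^{-2s}\le Cd^{-2s}.$$
This bounds $L^o(\widehat W)$. A further use of (A.11) bounds $L(\widehat W)$. □

### Proof of Theorem 3

Use Lemma 1 with $B=1$, $m=n$ and $d=\lceil An\rceil$. The left side of (a) is at most $2A^{1/2-\alpha}$, so (a) holds for a large constant $A$. Since $n=o(d_*)$, we have $d\le d_*$ eventually. This proves the bound on $\xi_N$. By Theorem 2, $L(\widehat W)/\xi_N\le C(n/d_1)^{2s}$ with high probability, and $n/d_1\to0$. □

### Proof of Theorem 4

Take $m=\lceil An^{1/(2s+1)}\rceil$, $d=\lceil A'm\rceil$ and $\lambda_0=m^{-\alpha}$, with $\theta$ as in Lemma 1. The constant $A\ge1$ is chosen below, independently of $A'\ge1$. For large $N$ we have $A\ell\le m\le n/4$ and $d\le\min(n,d_*)$.

With $B=1$, the left sides of (a) and (b) are at most $2(A')^{-\alpha}$ and $(2A)^s(A')^{s-\alpha}$. Both conditions hold once $A'$ is large. By Lemma 1, it remains to show that, with high probability, every selected $\lambda_k$ exceeds $\lambda_0$.

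Write $P=P_k(\lambda)$, $Q=2P-P^2$, $f=\operatorname{tr}P^2$ and $\mu_k=Z_k\theta$. Then $0\preceq Q\preceq I$, $\operatorname{tr}Q^2\le4f$, and
$$C_k(\lambda)-C_k(\infty)=2\operatorname{tr}P-Y_k^\top QY_k=f-(Y_k^\top QY_k-\operatorname{tr}Q). \tag{A.12}$$

Apply (G2) with $x=\sqrt n/4$ to the first $m$ columns of each $Z_k$. A union bound is valid because $n/\ell\to\infty$. With high probability, every $X_kX_k^\top$ then has $m$ eigenvalues of at least $cnm^{-\alpha}$. Hence $f\ge cm$ for all $\lambda\le\lambda_0$. Also $\|\mu_k\|^2\le Cnm^{-2s}\le Cm/A$ for all $k$, with high probability. Thus
$$\ell+\|\mu_k\|^2\le Cf/A\qquad(\lambda\le\lambda_0),$$
where $C$ does not depend on $A$ or $A'$.

Condition on such an $X$. For each $k$, consider the grid of $\lambda\in[0,\lambda_0]$ at which $\operatorname{tr}P_k(\lambda)$ is an integer. It contains $0$ and has at most $n$ points. Apply (G3) with $x=3\ell$ to $Q$ and $Q^2$ at all of these at most $N$ points. With high probability, at each of them,
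$$Y_k^\top QY_k-\operatorname{tr}Q\le C(\sqrt{\ell f}+\ell)+2\|\mu_k\|\|Q\varepsilon_k\|+\|\mu_k\|^2\le CA^{-1/2}f.$$
Fix $A$ so that the last expression is at most $f/2$. Then (A.12) is at least $cm/2$ on the grid.

Every $\lambda\le\lambda_0$ has a grid point $\lambda'\le\lambda$ with $\operatorname{tr}P_k(\lambda')\le\operatorname{tr}P_k(\lambda)+1$, and $Q(\lambda)\preceq Q(\lambda')$. Therefore
$$C_k(\lambda)-C_k(\infty)\ge cm/2-2>0.$$
No minimiser of $C_k$ lies in $[0,\lambda_0]$, which completes the proof. □

## References

Anderson, T.W. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proceedings of the American Mathematical Society 1955;6:170–176.

Bartlett, P.L., Long, P.M., Lugosi, G., Tsigler, A. Benign overfitting in linear regression. Proceedings of the National Academy of Sciences 2020;117:30063–30070.

Bellec, P.C. Optimal bounds for aggregation of affine estimators. Annals of Statistics 2018;46:30–59.

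Chang, X., Lin, S.B., Zhou, D.X. Distributed semi-supervised learning with kernel ridge regression. Journal of Machine Learning Research 2017;18:1493–1514.

Chatterjee, S., Diaconis, P. The sample size required in importance sampling. Annals of Applied Probability 2018;28:1099–1135.

Davidson, K.R., Szarek, S.J. Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, Vol. I. North-Holland; 2001. p. 317–366.

Dobriban, E., Sheng, Y. WONDER: Weighted one-shot distributed ridge regression in high dimensions. Journal of Machine Learning Research 2020;21(66):1–52.

Gross, D. Recovering low-rank matrices from few coefficients in any basis. IEEE Transactions on Information Theory 2011;57:1548–1566.

Hansen, B.E. Least squares model averaging. Econometrica 2007;75:1175–1189.

Hoerl, A.E., Kennard, R.W. Ridge regression: Biased estimation for nonorthogonal problems. Technometrics 1970;12:55–67.

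Laurent, B., Massart, P. Adaptive estimation of a quadratic functional by model selection. Annals of Statistics 2000;28:1302–1338.

Lin, S.B., Guo, X., Zhou, D.X. Distributed learning with regularized least squares. Journal of Machine Learning Research 2017;18(92):1–31.

Lin, S.B., Wang, D., Zhou, D.X. Distributed kernel ridge regression with communications. arXiv:2003.12210; 2020.

Litvak, A.E., Pajor, A., Rudelson, M., Tomczak-Jaegermann, N. Smallest singular value of random matrices and geometry of random polytopes. Advances in Mathematics 2005;195:491–523.

Mücke, N., Blanchard, G. Parallelizing spectrally regularized kernel algorithms. Journal of Machine Learning Research 2018;19(30):1–29.

Mücke, N., Reiss, E., Rungenhagen, J., Klein, M. Data splitting improves statistical performance in overparameterized regimes. In: Proceedings of AISTATS; 2022. arXiv:2110.10956.

Patil, P., Du, J.H. Generalized equivalences between subsampling and ridge regularization. arXiv:2305.18496; 2023.

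Peng, J. Optimal rates for aggregation of affine estimators. arXiv:2609.07166; 2026.

Shang, Z., Cheng, G. Computational limits of a distributed algorithm for smoothing spline. Journal of Machine Learning Research 2017;18(108):1–37.

Wan, A.T.K., Zhang, X., Zou, G. Least squares model averaging by Mallows criterion. Journal of Econometrics 2010;156:277–283.

Zhang, H., Wan, A.T.K., Zou, G., You, K. Distributed Mallows $C_L$ averaging for ridge regressions. Manuscript.

Zhang, Y., Duchi, J., Wainwright, M. Divide and conquer kernel ridge regression: A distributed algorithm with minimax optimal rates. Journal of Machine Learning Research 2015;16:3299–3340.
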